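# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF NEAREST NEIGHBOR REGRESSION ESTIMATES UNDER SUMMABLE MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $\{(X_i,Y_i)\}$ be a strictly stationary sequence in the plane. Write $\mu$ and $F$ for the law and the distribution function of $X_1$, and $F_n$ for the empirical distribution function of $X_1,\dots,X_n$. Given a kernel $K$ and bandwidths $a_n>0$, the smoothed nearest neighbor estimate of $m(x_0)=E(Y_1\mid X_1=x_0)$ is

$$m_n(x_0)=\frac1{na_n}\sum_{i=1}^nY_i\,K\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big).\tag{1.1}$$

Yang (1981) and Stute (1984) studied it for independent observations. Yoshihara (1988) extended Stute's central limit theorem to $*$-mixing and $\phi$-mixing sequences. Mehra, Ramakrishnaiah and Sudhakara Rao (1991) treated strongly mixing sequences; I know their paper only from its summary and make no comparison with its proof. Portier (2021) handles the related $k$-nearest neighbor average of independent data through a functional central limit theorem.

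The difficulty in (1.1) is that each weight depends on the whole sample. Yoshihara, following Stute, expands $K$ to second order. He then needs weak convergence of the empirical process, a bound on its oscillations, variance estimates for degenerate von Mises statistics, and a moment inequality of order $2+\delta$.

This paper proves Yoshihara's theorems without any of these tools. We cut the smoothing window into about $(na_n)^{2/3}$ cells and freeze the weights on each cell. The Cauchy–Schwarz inequality then bounds the error by second moments of ordinary sums. The only limit theorems we quote are those of Lebesgue on differentiation and of Lindeberg on independent summands. The proof also needs less: a continuous $F$, $EY_1^2<\infty$, $\sum\phi^{1/2}(r)<\infty$, a Lipschitz kernel of bounded support, $a_n\to0$ and $na_n\to\infty$. As in Yoshihara's paper, the conclusions hold for $\mu$-almost all $x_0$, and in the $\phi$-mixing case the limiting variance is assumed to exist.

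Several ingredients are borrowed. The use of Lebesgue points is Stute's, and the approximating linear statistic is that of Stute and Yoshihara. Controlling an empirical distribution function between fixed points by monotonicity is familiar from Bahadur (1966) and Ghosh (1971). The last step is Bernstein's blocking method, which Yoshihara also uses, combined with truncation as in Roussas and Tran (1992). The simplification lies mainly in Section 4.

**2. Main results.** Let $\mathcal M_s^t$ be the $\sigma$-algebra generated by $(X_i,Y_i)$, $s\le i\le t$. For $r\ge1$ put

$$\phi(r)=\sup\frac{|P(AB)-P(A)P(B)|}{P(A)},\qquad \psi(r)=\sup\frac{|P(AB)-P(A)P(B)|}{P(A)P(B)},$$

where $A\in\mathcal M_{-\infty}^0$ and $B\in\mathcal M_r^\infty$ have positive probability. Both sequences are nonincreasing, and $\phi\le\min(1,\psi)$. The sequence $\psi$ is the $*$-mixing coefficient. We assume throughout that

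(i) $F$ is continuous and $EY_1^2<\infty$;

(ii) $\sum_{r\ge1}\phi^{1/2}(r)<\infty$;

(iii) $K$ is Lipschitz on $\mathbb R$ and vanishes outside $(-1,1)$;

(iv) $a_n\to0$ and $na_n\to\infty$.

The estimate is centered at

$$\bar m_n(x_0)=a_n^{-1}E\Big\{Y_1K\Big(\frac{F(x_0)-F(X_1)}{a_n}\Big)\Big\}.$$

A normal law with variance zero means the point mass at zero.

**Theorem 1.** *Assume (i)–(iv) and $\psi(1)<\infty$. Then, for $\mu$-almost all $x_0$,*

$$(na_n)^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}\xrightarrow{D}\mathcal N(0,\sigma_1^2),\qquad \sigma_1^2=\operatorname{Var}(Y_1\mid X_1=x_0)\int K^2(t)\,dt.$$

**Theorem 2.** *Assume (i)–(iv). For $\mu$-almost every $x_0$ at which the limit*

$$\sigma_0^2=\lim_{n\to\infty}\frac1{na_n}\operatorname{Var}\sum_{i=1}^n\{Y_i-m(x_0)\}K\Big(\frac{F(x_0)-F(X_i)}{a_n}\Big)\tag{2.1}$$

*exists, we have*

$$(na_n)^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}\xrightarrow{D}\mathcal N(0,\sigma_0^2).$$

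Put $g(s)=E(Y_1\mid F(X_1)=s)$.

**Corollary.** *Assume in addition that $\int K(t)\,dt=1$, $\int tK(t)\,dt=0$ and $na_n^5\to0$. For $\mu$-almost every $x_0$ such that $g$ has a twice continuously differentiable version near $F(x_0)$, we have $(na_n)^{1/2}\{\bar m_n(x_0)-m(x_0)\}\to0$. At such points $m(x_0)$ may replace $\bar m_n(x_0)$ in either theorem.*

**Remark.** These statements contain Theorems 1 and 2 and the Corollary of Yoshihara (1988). He assumes (i) with a moment of order $2+\delta$, a twice continuously differentiable kernel, $a_n\downarrow0$ and $na_n^3\to\infty$. He also assumes $\sum(r+1)^2\phi^{1/4}(r)<\infty$, with $\psi$ in place of $\phi$ in the $*$-mixing case. This implies (ii), and in the $*$-mixing case also $\psi(1)<\infty$. Our limit (2.1) is his (2.7).

Two points of reading should be noted. First, his definition of $*$-mixing shows $P(AB)$ in the denominator; we use the standard definition, on which his Lemma 3.2 rests. Second, his Theorem 2 refers back to the conclusion of Theorem 1, and the variance there must be read as $\sigma_0^2$, as in his (2.9) and (5.3). Indeed, suppose each observation repeats the preceding one with probability $1/2$ and is otherwise drawn afresh. Then $\phi(r)\le2^{-r}$, and any function of one observation has autocorrelations $2^{-r}$, so $\sigma_0^2=3\sigma_1^2$. This example also shows that the $X_i$ may be tied. The proof below allows for ties.

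**3. Auxiliary results.** The first lemma is classical (cf. Billingsley (1968), Section 20); we include its proof. We write $\operatorname{Cov}(\xi,\zeta)=E\xi\zeta-E\xi E\zeta$, for complex variables as well.

**Lemma 3.1.** *Let $\xi$ and $\zeta$ be square integrable and measurable with respect to $\mathcal M_{-\infty}^s$ and $\mathcal M_{s+r}^\infty$, respectively. Then $|\operatorname{Cov}(\xi,\zeta)|$ is at most each of*

$$2\phi(r)\|\xi\|_1\|\zeta\|_\infty,\qquad 2\phi^{1/2}(r)\|\xi\|_2\|\zeta\|_2,\qquad \psi(r)\|\xi\|_1\|\zeta\|_1.\tag{3.1}$$

**Proof.** By approximation, let $\xi$ and $\zeta$ take values $x_i$ and $y_j$ on finite partitions $\{A_i\}$ and $\{B_j\}$. With $d_{ij}=P(A_iB_j)-P(A_i)P(B_j)$, we have $|\operatorname{Cov}(\xi,\zeta)|\le\sum|x_i||y_j||d_{ij}|$. Summing the positive and the negative $d_{ij}$ separately gives $\sum_j|d_{ij}|\le2\phi(r)P(A_i)$, and hence the first bound. Since also $\sum_i|d_{ij}|\le2P(B_j)$, Cauchy–Schwarz gives the second. The third follows from $|d_{ij}|\le\psi(r)P(A_i)P(B_j)$. $\square$

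Below, $c$ denotes constants that may depend on $x_0$, $K$ and the law of the sequence, but not on $n$ or on summation indices. By (ii) and the second bound in (3.1), every real Borel function $f$ and finite index set $J$ satisfy

$$\operatorname{Var}\sum_{i\in J}f(X_i,Y_i)\le c\,|J|\,Ef^2(X_1,Y_1).\tag{3.2}$$

The variables $U_i=F(X_i)$ are uniform on $(0,1)$. The nondegenerate intervals on which $F$ is constant are countable in number and $\mu$-null, so almost surely no $X_i$ lies in one. Hence, almost surely,

$$X_i\le x\iff U_i\le F(x)\qquad\text{for all } i \text{ and } x.\tag{3.3}$$

In particular, conditioning on $U_1$ is the same as conditioning on $X_1$. We compute all conditional moments, including $g$, from one regular conditional law of $Y_1$ given $U_1$. Write

$$a=a_n,\qquad N=na_n,\qquad u=F(x_0),\qquad T_i=\frac{u-U_i}{a},\qquad e_i=Y_i-m(x_0),$$

and put $v(s)=E(e_1^2\mid U_1=s)$.

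**Lemma 3.2.** *For $\mu$-almost all $x_0$ we have $0<u<1$, $g(u)=m(x_0)$, $v(u)=\operatorname{Var}(Y_1\mid X_1=x_0)<\infty$, and*

$$\varepsilon_n:=\int_{-2}^2|g(u-at)-g(u)|\,dt\to0,\qquad \int_{-2}^2|v(u-at)-v(u)|\,dt\to0,\tag{3.4}$$

$$a^{-1}E(e_1^2;\ |Y_1|\ge M_n,\ |T_1|\le2)\to0\quad\text{whenever } M_n\to\infty.\tag{3.5}$$

**Proof.** The assertions before (3.4) follow from the preceding paragraph and (i). For $M=0,1,\dots$ put $w_M(s)=E(Y_1^2I(|Y_1|\ge M)\mid U_1=s)$. These functions and $g$ are integrable on $(0,1)$. By Lebesgue's differentiation theorem, for $\mu$-almost all $x_0$ they are all finite at $u$ and have $u$ as a Lebesgue point. This gives (3.4), because $v=w_0-2m(x_0)g+m(x_0)^2$.

If $M\ge|m(x_0)|$, then $e_1^2\le4Y_1^2$ on $\{|Y_1|\ge M\}$. The upper limit in (3.5) is therefore at most

$$\lim_n4\int_{-2}^2w_M(u-at)\,dt=16\,w_M(u).$$

This tends to zero as $M\to\infty$, since $w_0(u)<\infty$. $\square$

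**4. Lemmas.** Fix $x_0$ as in Lemma 3.2, and take $n$ so large that $N\ge1$ and $[u-2a,u+2a]\subset(0,1)$. Then $T_i$ has constant density $a$ on $[-2,2]$. Define the nondecreasing random function

$$G(t)=\frac1N\sum_{i=1}^n\{I(T_i<t)-I(T_i<0)\}.$$

By (3.3), $\{F_n(x_0)-F_n(X_i)\}/a=G(T_i)$ almost surely, whether or not there are ties. Put

$$Z_i=N^{-1/2}e_iK(T_i),\qquad S_n=\sum_{i=1}^n(Z_i-EZ_i).$$

Substituting $Y_i=m(x_0)+e_i$ in $m_n$ and $\bar m_n$, and using $EK(T_1)=a\int K$, we obtain

$$N^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}=S_n+N^{1/2}R_n,\tag{4.1}$$

where

$$R_n=m(x_0)\Big\{\frac1N\sum_{i=1}^nK(G(T_i))-\int K\Big\}+\frac1N\sum_{i=1}^ne_i\{K(G(T_i))-K(T_i)\}.$$

Divide $[-2,2)$ into $k=\lceil N^{2/3}\rceil$ consecutive cells $\Delta_j=[t_{j-1},t_j)$ of length $h=4/k$. With sums over $1\le i\le n$, set

$$A_j=\frac1N\sum_{T_i\in\Delta_j}1=G(t_j)-G(t_{j-1}),\qquad B_j=\frac1N\sum_{T_i\in\Delta_j}e_i,\qquad C_j=\frac1N\sum_{T_i\in\Delta_j}|e_i|.$$

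**Lemma 4.1.** *On the event $\Omega_n=\{G(-2)\le-1,\ G(2)\ge1\}$,*

$$|R_n|\le c\sum_{j=1}^k\big\{A_j^2+(A_j+h)C_j+|G(t_j)-t_j|\,|B_j|\big\}.\tag{4.2}$$

**Proof.** On $\Omega_n$, both $K(G(T_i))$ and $K(T_i)$ vanish unless $T_i\in[-2,2)$. If $T_i\in\Delta_j$, then $|T_i-t_j|\le h$ and, by monotonicity, $|G(T_i)-G(t_j)|\le A_j$. Replace each such $T_i$ by $t_j$. Since $K$ is Lipschitz, this gives

$$\Big|\frac1N\sum_iK(G(T_i))-\sum_jK(G(t_j))A_j\Big|\le c\sum_jA_j^2,$$

$$\Big|\frac1N\sum_ie_i\{K(G(T_i))-K(T_i)\}-\sum_j\{K(G(t_j))-K(t_j)\}B_j\Big|\le c\sum_j(A_j+h)C_j.$$

The sum $\sum_jK(G(t_j))A_j$ is a Riemann sum of $K$ for the partition $G(t_0)\le\dots\le G(t_k)$ of an interval containing $[-1,1]$. It therefore differs from $\int K$ by at most $c\sum_jA_j^2$. Finally, $|K(G(t_j))-K(t_j)|\le c|G(t_j)-t_j|$. $\square$

**Lemma 4.2.** *$N^{1/2}R_n\to0$ in probability.*

**Proof.** For $|t|\le2$ we have $EG(t)=t$, so (3.2) gives

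$$\|G(t)-t\|_2\le cN^{-1/2}.\tag{4.3}$$

By Chebyshev's inequality, $P(\Omega_n)\to1$.

Put $v_j=\int_{\Delta_j}v(u-at)\,dt=a^{-1}E(e_1^2;\,T_1\in\Delta_j)$. By (3.4), $\sum_jv_j\le c$, and hence $\sum_jv_j^{1/2}\le ch^{-1/2}$. The means of the cell sums satisfy

$$EA_j=h,\qquad \sum_j|EB_j|\le\varepsilon_n,\qquad EC_j\le(hv_j)^{1/2},$$

the last by Cauchy–Schwarz. By (3.2), the variance of $A_j$ is at most $ch/N$, and those of $B_j$ and $C_j$ are at most $cv_j/N$. Since $1/N\le h$, it follows that

$$\|A_j\|_2\le ch,\qquad \|B_j\|_2\le|EB_j|+c(v_j/N)^{1/2},\qquad \|C_j\|_2\le c(hv_j)^{1/2}.$$

Now apply Cauchy–Schwarz to each product in (4.2), and use (4.3):

$$\begin{aligned}
N^{1/2}E(|R_n|;\Omega_n)&\le cN^{1/2}\sum_j\big(h^2+h^{3/2}v_j^{1/2}\big)+c\sum_j\big(|EB_j|+(v_j/N)^{1/2}\big)\\
&\le c\{N^{1/2}h+\varepsilon_n+(Nh)^{-1/2}\}\\
&\le c(N^{-1/6}+\varepsilon_n)\to0.\qquad\square
\end{aligned}$$

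**5. Proofs.** We keep the notation of Section 4. By (3.4) and Cauchy–Schwarz,

$$nEZ_1^2=\int K^2(t)v(u-at)\,dt\to\sigma_1^2,\qquad nE|Z_1|\le cN^{1/2}.\tag{5.1}$$

**Proof of Theorem 2.** Condition (2.1) says that $ES_n^2\to\sigma_0^2$. By (4.1) and Lemma 4.2, it remains to prove $S_n\xrightarrow{D}\mathcal N(0,\sigma_0^2)$. Let

$$p=\lceil N^{1/3}\rceil,\qquad q=\lceil N^{1/4}\rceil,\qquad Z_i'=Z_i\,I(|Y_i|<N^{1/12}).$$

Split $1,\dots,n$ into consecutive blocks of lengths $p,q,p,q,\dots$, the last possibly incomplete. Let $\eta_j$ be the sum of $Z_i'-EZ_i'$ over the $j$th $p$-block, and put $S_n'=\sum_j\eta_j$. The $q$-blocks contain at most $nq/p$ indices, so (3.2), (3.5) and (5.1) give

$$E(S_n-S_n')^2\le cnE(Z_1-Z_1')^2+c\,\frac{nq}{p}\,EZ_1^2\to0.$$

Thus it suffices to treat $S_n'$, and $E(S_n')^2\to\sigma_0^2$. Indices in different $p$-blocks differ by more than $q$. The second bound in (3.1) therefore yields

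$$\Big|E(S_n')^2-\sum_jE\eta_j^2\Big|\le cnEZ_1^2\sum_{r>q}\phi^{1/2}(r)\to0.$$

Hence $\sum_jE\eta_j^2\to\sigma_0^2$. Also $|\eta_j|\le cpN^{1/12-1/2}\le cN^{-1/12}$ for every $j$. Lindeberg's theorem, applied to independent copies of the $\eta_j$, now gives

$$\prod_jEe^{\mathrm i\theta\eta_j}\to e^{-\theta^2\sigma_0^2/2}\qquad(\theta\in\mathbb R).$$

To compare this product with the characteristic function of $S_n'$, split off one factor at a time. The first bound in (3.1) and (5.1) give

$$\begin{aligned}
\Big|Ee^{\mathrm i\theta S_n'}-\prod_jEe^{\mathrm i\theta\eta_j}\Big|
&\le\sum_j\Big|\operatorname{Cov}\Big(e^{\mathrm i\theta\eta_j}-1,\ e^{\mathrm i\theta\sum_{l>j}\eta_l}\Big)\Big|\\
&\le2\phi(q)|\theta|\sum_jE|\eta_j|\le c|\theta|\,\phi(q)N^{1/2}\le c|\theta|\,q^2\phi(q).
\end{aligned}$$

The last expression tends to zero, because $\phi$ is nonincreasing and so $q\phi^{1/2}(q)\le2\sum_{r\ge q/2}\phi^{1/2}(r)\to0$. $\square$

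**Proof of Theorem 1.** By Theorem 2, we need only check that $ES_n^2\to\sigma_1^2$. We have

$$ES_n^2=nEZ_1^2-n(EZ_1)^2+2\sum_{r=1}^{n-1}(n-r)\operatorname{Cov}(Z_1,Z_{1+r}).$$

By (5.1), the first term tends to $\sigma_1^2$, and $n(E|Z_1|)^2\le ca$, so the second tends to zero. The last two bounds in (3.1) give

$$n|\operatorname{Cov}(Z_1,Z_{1+r})|\le c\min\{\phi^{1/2}(r),\ \psi(1)a\}.$$

The sum over $r$ therefore tends to zero, by (ii) and dominated convergence. $\square$

**Proof of Corollary.** Since $u$ is a Lebesgue point of $g$, the smooth version also takes the value $g(u)=m(x_0)$ at $u$. Taylor's formula and the moment conditions on $K$ give

$$\bar m_n(x_0)-m(x_0)=\int K(t)\{g(u-at)-g(u)\}\,dt=O(a^2),$$

and $N^{1/2}a^2=(na_n^5)^{1/2}\to0$. $\square$
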